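\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\title{Size- and Horizon-Free Equilibrium Estimates for Competitive Battery Dispatch with Positive Semidefinite Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
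We study the closed-loop Nash equilibrium of the linear-quadratic game of Hu, Ludkovski and Zhang among $N$ heterogeneous operators of battery energy storage systems (BESSs). We assume that the matrix of price impact weights is symmetric and positive semidefinite, and that the ratios of operating penalties to price sensitivity lie in a fixed compact subset of $(0,\infty)$. We prove that the Riccati matrices, the state-of-charge feedback gains and the equilibrium flow are bounded by a constant that does not depend on $N$, the horizon or the grid. No weak interaction, mean-field scaling or large population is required. We then show that the gains of operator $i$ are within $\cO(\sqrt{H_i})$ of an explicit formula in her own costs, where $H_i$ is a local Herfindahl index. This rate is optimal. The formula leads to a closed-form dispatch rule in terms of local forecasts, whose root-mean-square error is $\cO(\sqrt{H_i})$ relative to the operator's dispatch and cumulative trades.
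\end{abstract}

\noindent\textbf{Keywords:} battery energy storage, closed-loop Nash equilibrium, coupled Riccati equations, dimension-free estimates

\section{Introduction}

Grid-scale batteries are now numerous enough to move electricity prices. An operator who discharges lowers the price for her neighbors. She also changes her state of charge (SOC), which they observe and react to. A model of this market has to accommodate many operators with different costs and locations, and it is most useful if its conclusions remain stable when the fleet or the planning period grows.

\citet{HLZ} introduced such a model as a linear-quadratic stochastic differential game. Their main result (Theorem 3.1) expresses the feedback equilibrium of $N$ heterogeneous operators through $N^3+2N^2+3N$ coupled ODEs. Their Proposition 3.2 shows that this system is well posed on a horizon of order at most $N^{-2}$, with a bound that diverges at the end of that horizon. For identical operators facing one price, they obtain all horizons when $N\ge5$, and they compute an expansion in $1/N$.

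Closed-loop games with price impact have also been studied in finance. \citet{MMN} construct a stationary equilibrium for identical traders when the impact is small. \citet{SS} study heterogeneous traders in a related model with private information. \citet{FB} solve a transient-impact game on the whole horizon, for traders with common costs and different beliefs. In their work a no-manipulation condition prevents the Riccati equation from blowing up. We use the same principle for existence, which is the elementary part of our analysis.

Estimates that do not depend on the number of players come from mean field game theory. \citet{CR} obtain them for linear-quadratic Nash systems by propagating a monotonicity property of the value functions. \citet{CJR} develop this approach for nonlinear games, and \citet{JM} treat interaction through the controls. These results concern a fixed horizon. The closest result to ours is that of \citet{Red}, whose bounds are uniform in both $N$ and the horizon. He assumes interaction through the states with mean-field-like scaling, strong displacement monotonicity, and $N$ large. All these arguments use the weakness of each player's effect on the others. In the BESS game the price depends on the \emph{sum} of the controls, so a rival can affect an operator's price as much as she does herself.

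In this paper we strengthen the main result of \citet{HLZ} in two ways. Both hold for symmetric positive semidefinite impact weights and cost ratios in a fixed compact subset of $(0,\infty)$. First, the Riccati matrices, the SOC gains and the equilibrium flow are bounded independently of $N$, the horizon and the grid (Theorem \ref{thm:uniform}). This holds for every $N$, from a duopoly upward, and involves no small parameter. Second, the gains of operator $i$ are given by an explicit formula up to an error of order $\sqrt{H_i}$, where $H_i$ measures market concentration at her node (Theorem \ref{thm:gain}). With a single price, $H_i=\cO(1/N)$. Theorem \ref{thm:rule} extends the approximation to the full stochastic dispatch. We also show that the rate is optimal, and that uniform bounds fail for some fleets on every symmetric grid that is not positive semidefinite.

The main step of the proof combines the first- and second-order optimality conditions of all operators into one energy identity, \eqref{eq:energy}. In that identity the unknown reactions of the rivals are paired only with the velocity of an explicit reference path. A crude bound on these reactions is then enough.

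Section \ref{sec:model} recalls the market. Section \ref{sec:uniform} states the uniform estimates, and Section \ref{sec:closed} the closed-form approximation. Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Power Market with Heterogeneous BESS}\label{sec:model}

The model is that of \citet{HLZ}. We write $e_i$ for the standard basis of $\bbR^N$, $\mathbf 1$ for the vector of ones, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{State Dynamics}

Let $B^0,\dots,B^N$ be independent Brownian motions with augmented filtration $(\mathcal F_t)$, and let $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The exogenous supply $Q$ and the SOC vector $S$ start from deterministic values and follow
\begin{align*}
dQ_t&=\kappa(\theta(t)-Q_t)\,dt+\sigma^0dB^0_t,\\
dS^i_t&=(\mu^i_t+\alpha^i_t)\,dt+\sigma^i\big(\rho^i\,dB^0_t+\sqrt{1-(\rho^i)^2}\,dB^i_t\big).
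\end{align*}
Here $\alpha^i$ is the charging rate of operator $i$, and $\mu^i_t=a^i(t)+b^i(t)Q_t$ is her own generation. The functions $\theta,a^i,b^i$ are continuous. A control is \emph{admissible} if it is progressively measurable and $\E\int_0^T(\alpha^i_t)^2dt<\infty$.

\subsection{Economic Objective}

The grid is described by weights $W=(w_{ij})$ with $w_{ii}=1$. Operator $i$ faces the price $P^i_t=\bar P^i-c^i_1\big(Q_t-(W\alpha_t)_i\big)$, where $c_1^i>0$. Given a continuous SOC target $\zeta^i$, she minimizes
\[
J^i(\alpha)=\E\Big[\int_0^T\big\{P^i_t\alpha^i_t+c^i_2(\alpha^i_t)^2+c^i_3(S^i_t-\zeta^i(t))^2\big\}dt+c^i_4(S^i_T-\zeta^i(T))^2\Big].
\]
A profile of feedback maps $\hat\alpha^i(t,q,s)$ is a \emph{Nash equilibrium} if no operator can lower her cost with another admissible control while the others keep their maps.

\begin{assumption}\label{ass}
The matrix $W$ is symmetric. For a constant $\Lambda\ge1$ and all $i$,
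\[
W+\diag\big(c^j_2/c^j_1\big)_{j\le N}\succeq\Lambda^{-1}I,\qquad
0\le \frac{c^i_2}{c^i_1},\ \frac{c^i_4}{c^i_1}\le\Lambda,\qquad
\Lambda^{-1}\le\frac{c^i_3}{c^i_1}\le\Lambda .
\]
\end{assumption}

The first condition says that the fleet as a whole cannot profit from its own price impact, net of charging costs. It holds whenever $W\succeq0$ and $c_2^i/c_1^i\ge\Lambda^{-1}$. No bound on $\|W\|$ is imposed. In particular, the single-price market $W=\mathbf 1\mathbf 1^\top$, for which $\|W\|=N$, is allowed. The baseline calibration of \citet{HLZ} satisfies the assumption with $\Lambda=100$.

\emph{Throughout, $C$ denotes a positive constant that depends only on $\Lambda$.} It may change from line to line, and the same convention applies to $\cO(\cdot)$.

\section{HJB System and Uniform Estimates}\label{sec:uniform}

\subsection{The Riccati System}

Define the normalized parameters
\[
d_i=1+\frac{2c^i_2}{c^i_1},\qquad g_i=1+d_i,\qquad \gamma_i=\frac{2c^i_3}{c^i_1},\qquad f_i=\frac{2c^i_4}{c^i_1},
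\]
and the matrices $D=\diag(d_i)$, $\Gamma=\diag(\gamma_i)$, $F=\diag(f_i)$ and $G=W+D$. Let $\mathcal L$ be the generator of $(Q,S)$ under zero dispatch. The Hamilton--Jacobi--Bellman (HJB) system is
\begin{multline}\label{eq:hjb}
\partial_tV^i+\mathcal LV^i+\sum_{j\ne i}\hat\alpha^j\partial_{s_j}V^i+c^i_3(s_i-\zeta^i(t))^2\\
+\min_{\alpha\in\bbR}\Big\{\alpha\Big(\bar P^i-c^i_1q+c^i_1\sum_{j\ne i}w_{ij}\hat\alpha^j+\partial_{s_i}V^i\Big)+(c^i_1+c^i_2)\alpha^2\Big\}=0,
\end{multline}
with $V^i(T,q,s)=c_4^i(s_i-\zeta^i(T))^2$. Here $\hat\alpha^i$ is the minimizer, so that
\begin{equation}\label{eq:foc}
(G\hat\alpha)_i=q-(\bar P^i+\partial_{s_i}V^i)/c^i_1,\qquad i=1,\dots,N.
\end{equation}

Suppose that $V^i$ is a quadratic polynomial in $(q,s)$, and write its Hessian in $s$ as $c^i_1\Pi^i(t)$. Let $L(t)$ be the matrix whose $i$-th row is the $i$-th row of $\Pi^i(t)$. By \eqref{eq:foc}, the matrix of \emph{SOC gains} is
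\[
K(t):=-\partial_s\hat\alpha=G^{-1}L(t).
\]
The terms of \eqref{eq:hjb} that are quadratic in $s$ give
\begin{equation}\label{eq:ric}
-\dot\Pi^i=K^\top R^iK+\gamma_ie_ie_i^\top-\Pi^iK-K^\top\Pi^i,\qquad \Pi^i(T)=f_ie_ie_i^\top,
\end{equation}
where $R^i=e_ie_i^\top W+We_ie_i^\top+(d_i-1)e_ie_i^\top$. This is the Riccati system of \citet[Theorem 3.1]{HLZ}; in their notation, $\Pi^i=2\mathbf P^i/c^i_1$ and $K=\mathbf K_2$. Let $\Phi(r,t)$ solve $\partial_r\Phi=-K(r)\Phi$ with $\Phi(t,t)=I$. A shock $p$ to the SOC vector at time $t$ shifts the equilibrium SOC at time $r$ by $\Phi(r,t)p$.

\subsection{General Heterogeneous Agents}

\begin{theorem}[Uniform well-posedness]\label{thm:uniform}
Let Assumption \ref{ass} hold. For every $N\ge1$ and $T>0$, the system \eqref{eq:hjb} has exactly one solution that is quadratic in $(q,s)$, and \eqref{eq:foc} defines a Nash equilibrium. For all $i$ and $0\le t\le r\le T$,
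\begin{equation}\label{eq:main}
\|\Pi^i(t)\|\le C,\qquad K(t)^\top GK(t)\preceq CI,\qquad
\|\Phi(r,t)\|\le C\exp\Big(-\frac{r-t}{C\sqrt{\|W\|}}\Big).
\end{equation}
\end{theorem}

The content of the theorem is \eqref{eq:main}; the existence argument by itself gives bounds that grow linearly in $T$. The second estimate implies that an SOC shock $p$ changes the dispatch vector by at most $C|p|$, and each price $P^i$ by at most $Cc_1^i|p|$. The third shows that the shock is never amplified by more than a fixed factor, however many operators react to it.

Positive semidefiniteness is the exact condition on a symmetric grid if every fleet is to be allowed. Let $W_0$ be a symmetric matrix with unit diagonal, indexed by grid nodes. A \emph{fleet} on $W_0$ is a finite set of operators placed at nodes, and $w_{ij}$ is the entry of $W_0$ for the nodes of $i$ and $j$.

\begin{proposition}[Admissible grids]\label{prop:grid}
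If $W_0\succeq0$, Theorem \ref{thm:uniform} applies to every fleet on $W_0$ whose ratios $c^i_2/c^i_1$, $c^i_3/c^i_1$, $c^i_4/c^i_1$ lie in $[\Lambda^{-1},\Lambda]$. Otherwise, for some $\Lambda$, $\|K(T)\|$ is unbounded over such fleets with $G$ invertible.
\end{proposition}

\section{Closed-Form Behavior of Unconcentrated Markets}\label{sec:closed}

\subsection{Feedback Gains}

Suppose that one extra unit of power is injected at the node of operator $i$. By \eqref{eq:foc}, with the marginal values $\partial_{s_j}V^j$ held fixed, the operators absorb it in the shares $u^i=G^{-1}We_i$. We define the \emph{local Herfindahl index} as the sum of the squared shares,
\[
H_i:=|u^i|^2 .
\]

\begin{proposition}\label{prop:H}
Let Assumption \ref{ass} hold with $W\succeq0$. If $w_{ij}\ge1-\eta$ for $n$ distinct indices $j$, then $H_i\le2\eta+(1+2\Lambda)/n$. In particular, $H_i\le C/N$ in a single-price market.
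\end{proposition}

Set $\bar k_i=\sqrt{c^i_3/(c^i_1+c^i_2)}$ and $\nu_i=g_i\bar k_i/d_i$, and define
\begin{equation}\label{eq:k}
k_i(t)=\bar k_i\,\frac{f_i+d_i\bar k_i\tanh(\nu_i(T-t))}{d_i\bar k_i+f_i\tanh(\nu_i(T-t))}.
\end{equation}
This function depends only on the costs of operator $i$. It solves
\begin{equation}\label{eq:kode}
d_i\dot k_i=g_ik_i^2-\gamma_i,\qquad d_ik_i(T)=f_i .
\end{equation}

\begin{theorem}[Closed-form gains]\label{thm:gain}
Let Assumption \ref{ass} hold with $W\succeq0$. For all $N$, $T$, $i$ and $t\in[0,T]$,
\begin{equation}\label{eq:gain}
\big(K_{ii}(t)-k_i(t)\big)^2+\sum_{j\ne i}K_{ij}(t)^2\le CH_i .
\end{equation}
If also $c_4^j/c_1^j\ge\Lambda^{-1}$ for all $j$, then at $t=T$ the left side is at least $H_i/C$.
\end{theorem}

The estimate is local. An operator with many close neighbors has gains close to \eqref{eq:k} even if other parts of the grid are monopolized. The idea of replacing Markov perfect strategies by own-state strategies in unconcentrated industries appears, in a different model, in \citet{WBV}.

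\begin{remark}
The long-horizon limit $\bar k_i$ of \eqref{eq:k} equals the long-horizon gain of the same operator when she is alone in the market. Thus the price sensitivity $c_1^i$ continues to slow her response to her own SOC when she has many competitors.
\end{remark}

\subsection{The Dispatch Rule}

Let $\pi^i=P^i/c_1^i$ and
\[
\psi_i(t,r)=\exp\Big(-\frac{g_i}{d_i}\int_t^rk_i\Big)
=\frac{d_i\bar k_i\cosh(\nu_i(T-r))+f_i\sinh(\nu_i(T-r))}{d_i\bar k_i\cosh(\nu_i(T-t))+f_i\sinh(\nu_i(T-t))}.
\]
For a profile $\alpha$ of admissible controls, with its SOC and price processes, define
\begin{multline*}
\cD^i_t(\alpha)=-k_i(t)S^i_t-\frac{\pi^i_t}{d_i}\\
+\frac1{d_i}\E_t\Big[\int_t^T\psi_i(t,r)\Big(\frac{g_ik_i(r)}{d_i}\pi^i_r+\gamma_i\zeta^i(r)-d_ik_i(r)\mu^i_r\Big)dr+f_i\psi_i(t,T)\zeta^i(T)\Big].
\end{multline*}
The rule $\cD^i$ compares the current local price with a discounted forecast of it. The other operators enter only through that price.

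Let $\hat\alpha$ and $\hat S$ now denote the equilibrium processes. The process $A^i_t=\hat S^i_t-S^i_0-\int_0^t\mu^i_r\,dr$ is the cumulative purchase of operator $i$ plus her SOC noise. We measure her activity by
\[
\cN_i^2=\E\Big[\int_0^T\big\{(\hat\alpha^i_t)^2+(A^i_t)^2\big\}dt+(A^i_T)^2\Big].
\]

\begin{theorem}[Closed-form dispatch]\label{thm:rule}
Let Assumption \ref{ass} hold with $W\succeq0$. For all $N$ and $T$, the following hold.

\noindent(i) For each $i$, $\ \E\int_0^T\big(\hat\alpha^i_t-\cD^i_t(\hat\alpha)\big)^2dt\le CH_i\,\cN_i^2$.

\noindent(ii) There is exactly one admissible profile $\tilde\alpha$ with $\tilde\alpha^i=\cD^i(\tilde\alpha)$ for all $i$. With its SOC process $\tilde S$, it satisfies
\[
\E\int_0^T\big\{|\hat\alpha_t-\tilde\alpha_t|^2+|\hat S_t-\tilde S_t|^2\big\}dt\le C\sum_{i=1}^NH_i\,\cN_i^2 .
\]
\end{theorem}

These are relative error bounds. For a pure arbitrageur ($\mu^i\equiv0$), $A^i$ is the change in her SOC. For a hybrid asset it also contains the cumulative generation, so the bounds are less informative on long horizons.

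\subsection{The Homogeneous Case}

For identical operators, \eqref{eq:kode} is the leading-order Riccati equation in the $1/N$ expansion of \citet[Section 6]{HLZ}. The next result shows that the $\cO(1/N)$ correction in that expansion cannot be uniform in $T$. It also shows that the time scale $\sqrt{\|W\|}$ in \eqref{eq:main} is attained.

\begin{proposition}\label{prop:homo}
Let Assumption \ref{ass} hold with $W=\mathbf 1\mathbf 1^\top$ and identical cost parameters. Then $\|\Phi(r,t)\|\ge\exp(-C(r-t)/\sqrt N)$. If $N\ge C$ and $T$ is large enough, depending on $N$, then
\[
\max_{0\le t\le T}|K_{ii}(t)-k_i(t)|\ge\frac1{C\sqrt N}.
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

On a symmetric positive semidefinite grid with cost ratios in a fixed positive range, the SOC feedback of the heterogeneous BESS game stays bounded as the fleet and the horizon grow. Where the market is unconcentrated, this feedback is close to an explicit function of the operator's own costs.

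Several cases remain open. Our estimates do not cover nonsymmetric weights, $c^i_3=0$, or a singular $W$ without charging costs. The randomly drawn weights in \citet[Section 4.4]{HLZ} need not satisfy Assumption \ref{ass}. We have not optimized the dependence of $C$ on $\Lambda$, so we make no claim about numerical accuracy for a particular small fleet. Finally, our uniqueness statement concerns quadratic solutions of the HJB system only.

\begin{thebibliography}{99}
\bibitem[Cirant et~al.(2025)]{CJR} M.~Cirant, J.~Jackson and D.~F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.
\bibitem[Cirant and Redaelli(2024)]{CR} M.~Cirant and D.~F. Redaelli. Some remarks on linear-quadratic closed-loop games with many players. arXiv:2401.06534, 2024.
\bibitem[Fiechtner and Blanchet(2026)]{FB} L.-B. Fiechtner and J.~Blanchet. Strategic index reconstitution: differential games, closed-loop equilibria and mean-field dynamics. arXiv:2609.15901, 2026.
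\bibitem[Hu et~al.(2026)]{HLZ} R.~Hu, M.~Ludkovski and H.~Zhang. Modeling stochastic multi-agent interaction in intraday battery energy storage dispatch with market power. arXiv:2605.01178, 2026.
\bibitem[Jackson and M\'esz\'aros(2026)]{JM} J.~Jackson and A.~R. M\'esz\'aros. Unconditional well-posedness of the master equation for monotone mean field games of controls. arXiv:2601.22845, 2026.
\bibitem[Micheli et~al.(2023)]{MMN} A.~Micheli, J.~Muhle-Karbe and E.~Neuman. Closed-loop Nash competition for liquidity. \emph{Mathematical Finance}, 33, 2023. arXiv:2112.02961.
\bibitem[Redaelli(2026)]{Red} D.~F. Redaelli. Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091, 2026.
\bibitem[Sannikov and Skrzypacz(2016)]{SS} Y.~Sannikov and A.~Skrzypacz. Dynamic trading: price inertia and front-running. Working paper, Stanford University, 2016.
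\bibitem[Weintraub et~al.(2008)]{WBV} G.~Y. Weintraub, C.~L. Benkard and B.~Van Roy. Markov perfect industry dynamics with many firms. \emph{Econometrica}, 76:1375--1411, 2008.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:uniform}}

\noindent\textbf{Notation.}
Let $|p|_G^2=p^\top Gp$ and
\[
R:=\sum_iR^i=2W+D-I=2G-\diag(g_i).
\]
Assumption \ref{ass} gives $R\succeq2\Lambda^{-1}I$ and $2\le g_i=G_{ii}\le C$. Hence
\begin{equation}\label{eq:G}
I\preceq G\preceq CR,\qquad |(Gp)_i|\le\sqrt{g_i}\,|p|_G,\qquad |G^{-1}p|_G\le|p| .
\end{equation}
Fix an initial time $t$. Unless indicated otherwise, integrals and suprema are over $r\in[t,T]$, and $\|\cdot\|_2$ is the $L^2(t,T)$ norm. For vector paths $x,y$ and a scalar path $v$, all of Sobolev class $H^1$, put
\[
\cE(x,y)=\int(\dot x^\top G\dot y+x^\top\Gamma y),\qquad \|x\|_\cE^2=\cE(x,x),\qquad [v]^2=v(t)^2+\int(\dot v^2+v^2).
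\]
Integrating the derivatives of $v^2$ and $|x|^2$ gives
\begin{equation}\label{eq:trace}
\sup|v|\le[v],\qquad \sup|x|\le|x(t)|+C\|x\|_\cE .
\end{equation}
We use \eqref{eq:G} and \eqref{eq:trace} without further comment.

Suppose that \eqref{eq:ric} has a solution on $[t,T]$; it is symmetric by uniqueness. An \emph{$i$-path with deviation} $\xi\in L^2$ is a solution of
\[
\dot x=-Kx+\xi e_i .
\]
Given $p\in\bbR^N$ and $v\in H^1$ with $v(t)=p_i$, there is exactly one $i$-path with $x(t)=p$ and $x_i=v$. To find it, solve the linear equations for the other coordinates and put $\xi=\dot v+(Kx)_i$. The \emph{equilibrium path} $s^p=\Phi(\cdot,t)p$ is an $i$-path with zero deviation for every $i$.

The rivals' contribution to the normalized price of operator $i$ is
\[
\lambda_i(x)=\sum_{j\ne i}w_{ij}\dot x_j=(G\dot x)_i-g_i\dot x_i,\qquad\text{and}\qquad \|\lambda_i(x)\|_2\le C\|x\|_\cE .
\]
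Her cost is described by the symmetric form
\begin{align*}
\cJ_i(x,y)&=\int(\dot x^\top R^i\dot y+\gamma_ix_iy_i)+f_ix_i(T)y_i(T)\\
&=\int\big(\dot x_i(G\dot y)_i+\dot y_i\lambda_i(x)+\gamma_ix_iy_i\big)+f_ix_i(T)y_i(T).
\end{align*}
The first lemma is the usual completion of squares.

\begin{lemma}\label{lem:square}
If $x,y$ are $i$-paths with deviations $\xi,\eta$, then
\begin{align}
\frac d{dr}\,x^\top\Pi^iy&=g_i\xi\eta-\dot x^\top R^i\dot y-\gamma_ix_iy_i,\label{eq:diff}\\
\cJ_i(x,y)&=x(t)^\top\Pi^i(t)y(t)+g_i\int\xi\eta .\label{eq:square}
\end{align}
\end{lemma}

\begin{proof}
We have $R^ie_i=Ge_i$. So $e_i^\top R^ie_i=g_i$ and $K^\top R^ie_i=L^\top e_i=\Pi^ie_i$. Therefore
\[
\dot x^\top R^i\dot y=x^\top K^\top R^iKy-\xi\,e_i^\top\Pi^iy-\eta\,x^\top\Pi^ie_i+g_i\xi\eta .
\]
By \eqref{eq:ric},
\[
\frac d{dr}\,x^\top\Pi^iy=-x^\top K^\top R^iKy-\gamma_ix_iy_i+\xi\,e_i^\top\Pi^iy+\eta\,x^\top\Pi^ie_i .
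\]
Adding the two equations gives \eqref{eq:diff}. Integration gives \eqref{eq:square}.
\end{proof}

The next lemma gives existence and the monotonicity of $L$. The role of this monotonicity is emphasized by \citet{CR}. Here it follows from an exact decomposition. Put
\[
\Pi=\sum_i\Pi^i,\qquad Y^i=-(I-e_ie_i^\top)\Pi^i(I-e_ie_i^\top),\qquad Y=\sum_iY^i .
\]

\begin{lemma}\label{lem:mono}
The system \eqref{eq:ric} has a unique solution on $[0,T]$. It satisfies
\begin{equation}\label{eq:decomp}
L+L^\top=\Pi+Y+\diag(L_{ii}),
\end{equation}
and the three terms on the right are positive semidefinite. If $z$ is an $i$-path with $z(t)=0$ and deviation $\xi$, then
\begin{equation}\label{eq:crude}
|(Gz(r))_i|\le g_i\sqrt{r-t}\,\|\xi\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
The system has polynomial coefficients, so it has a unique maximal solution backward from $T$. Let $t$ lie in its interval of existence. Applying \eqref{eq:square} to the $i$-path from $p$ with constant $i$-th coordinate gives
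\begin{equation}\label{eq:upper}
\Pi^i(t)\preceq\big(f_i+\gamma_i(T-t)\big)e_ie_i^\top .
\end{equation}
Applying it to $s=s^p$ and summing over $i$ gives
\begin{equation}\label{eq:total}
p^\top\Pi(t)p=\int(\dot s^\top R\dot s+s^\top\Gamma s)+s(T)^\top Fs(T)\ge0 .
\end{equation}
Thus $\Pi^i\succeq-\sum_{j\ne i}\Pi^j$, and \eqref{eq:upper} yields $\|\Pi^i(t)\|\le C(1+T-t)$. The solution therefore extends to $[0,T]$.

By \eqref{eq:upper}, $Y^i\succeq0$. Summing the identity $\Pi^i=e_ie_i^\top L+L^\top e_ie_i^\top-L_{ii}e_ie_i^\top-Y^i$ gives \eqref{eq:decomp}. Its diagonal entries give $L_{ii}=\Pi_{ii}+Y_{ii}\ge0$. Finally, since $G$ is symmetric and $GK=L$,
\[
\frac d{dr}|z|_G^2=-2z^\top Lz+2\xi(Gz)_i\le2\sqrt{g_i}\,|\xi|\,|z|_G .
\]
Hence $|z(r)|_G\le\sqrt{g_i}\int_t^r|\xi|$, which implies \eqref{eq:crude}.
\end{proof}

\noindent\textbf{A reference path.}
Let $h=h^p$ solve $G\ddot h=\Gamma h$ with $h(t)=p$ and $\dot h(T)=0$. Diagonalize $G$ and $\Gamma$ simultaneously. This gives $p=\sum_lp^l$, where the $p^l$ are orthogonal for both matrices, $\Gamma p^l=\omega_l^2Gp^l$, and $0<\omega_l\le C$. Then
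\[
h(r)=\sum_l\frac{\cosh(\omega_l(T-r))}{\cosh(\omega_l(T-t))}\,p^l .
\]
The $j$-th derivative of the $l$-th coefficient is at most $2\omega_l^je^{-\omega_l(r-t)}$ in absolute value. Consequently
\[
|h^{(j)}(r)|^2\le C\sum_l\omega_l^{2j}e^{-2\omega_l(r-t)}|p^l|^2,\qquad
|h^{(j)}(r)|_G^2\le C\sum_l\omega_l^{2j-2}e^{-2\omega_l(r-t)}|p^l|^2 .
\]
We have $\sum_l|p^l|^2\le C|p|^2$ and $\int_0^\infty(1+\tau)^3e^{-2\omega_l\tau}d\tau\le C\omega_l^{-4}$. It follows that
\begin{equation}\label{eq:h}
\sup\big(|h|^2+|\dot h|_G^2\big)+\int\big(|\dot h|^2+|\ddot h|_G^2+(1+r-t)^3|\ddot h|^2\big)\le C|p|^2 .
\end{equation}
Integration by parts gives, for every $y\in H^1$,
\begin{equation}\label{eq:orth}
\cE(h,y)=-y(t)^\top G\dot h(t).
\end{equation}

The following lemma is the main step.

\begin{lemma}\label{lem:path}
Let $s=s^p$, $h=h^p$ and $m=m^p:=s-h$. Then $\|m\|_\cE\le C|p|$. Moreover, for all $i$ and all scalar $v\in H^1$,
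\begin{equation}\label{eq:path}
\sup|s|+\|\dot s\|_2+[s_i]\le C|p|,\qquad \Big|\int\dot v\,(G\dot s)_i\Big|\le C[v]\,|p|,\qquad \|\Pi^i(t)\|\le C .
\end{equation}
\end{lemma}

\begin{proof}
For each $i$, let $z^i$ be the $i$-path with $z^i(t)=0$ and $z^i_i=m_i$. Let $\xi^i$ be its deviation, and write $\lambda_i=\lambda_i(z^i)$. By \eqref{eq:square}, $\cJ_i(z^i,s)=0$ and $\cJ_i(z^i,z^i)=g_i\|\xi^i\|_2^2$. Written out, these are
\begin{align*}
\int\big(\dot m_i(G\dot s)_i+\dot s_i\lambda_i+\gamma_im_is_i\big)+f_im_i(T)s_i(T)&=0,\\
\int\big(g_i\dot m_i^2+2\dot m_i\lambda_i+\gamma_im_i^2\big)+f_im_i(T)^2&=g_i\|\xi^i\|_2^2 .
\end{align*}
Subtract the second equation from twice the first and sum over $i$. Since $s=h+m$, the terms $\dot m_i\lambda_i$ cancel. Also $\cE(m,s)=\cE(m,m)$ by \eqref{eq:orth}. We obtain
\begin{multline}\label{eq:energy}
\int(\dot m^\top R\dot m+m^\top\Gamma m)+m(T)^\top Fm(T)+\sum_ig_i\|\xi^i\|_2^2\\
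=-2\sum_i\int\dot h_i\lambda_i-2m(T)^\top Fh(T).
\end{multline}
Let $M^2=\|m\|_\cE^2+\sum_i\|\xi^i\|_2^2$. The left side is at least $M^2/C$. Since $z^i(t)=0$ and $\dot h(T)=0$,
\[
\int\dot h_i\lambda_i=-\int\ddot h_i\,(Gz^i)_i-g_i\int\dot h_i\dot m_i .
\]
By \eqref{eq:crude}, the Cauchy--Schwarz inequality and $\int_0^\infty\tau(1+\tau)^{-3}d\tau=1/2$,
\[
\Big|\int\dot h_i\lambda_i\Big|\le C\|\xi^i\|_2\Big(\int(1+r-t)^3\,\ddot h_i^2\Big)^{1/2}+C\|\dot h_i\|_2\|\dot m_i\|_2 .
\]
Sum over $i$ and use \eqref{eq:h} and $|m(T)|\le CM$. This bounds the right side of \eqref{eq:energy} by $CM|p|$. Hence $M\le C|p|$.

The bounds on $\sup|s|$ and $\|\dot s\|_2$ now follow from \eqref{eq:h}. Since $\gamma_ih_i=(G\ddot h)_i$, we have $\|h_i\|_2^2\le C\int|\ddot h|_G^2\le C|p|^2$. This gives the bound on $[s_i]$. The second estimate in \eqref{eq:path} follows from
\[
\int\dot v\,(G\dot s)_i=\int\dot v\,(G\dot m)_i-v(t)(G\dot h(t))_i-\gamma_i\int vh_i .
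\]
Finally, \eqref{eq:square} gives
\[
p^\top\Pi^i(t)p=\int\big(2\dot s_i(G\dot s)_i-g_i\dot s_i^2+\gamma_is_i^2\big)+f_is_i(T)^2 .
\]
The first two estimates, with $v=s_i$, bound this by $C|p|^2$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:dev}
Every $i$-path $x$ with deviation $\xi$ satisfies
\[
\|x\|_\cE\le C\big(|x(t)|_G+\|\xi\|_2\big),\qquad \|x\|_\cE+\|\xi\|_2\le C\big(|x(t)|_G+[x_i]\big).
\]
In addition, $\|s^p\|_\cE^2\le C|p|\,|p|_G$.
\end{lemma}

\begin{proof}
Let $Z(t)=\int\Phi(r,t)^\top(K^\top GK+\Gamma)(r)\,\Phi(r,t)\,dr$. By \eqref{eq:orth}, for $p,p'\in\bbR^N$,
\[
p'^\top Z(t)p=\cE(s^{p'},s^p)=-p^\top G\dot h^{p'}(t)+\cE(m^{p'},m^p).
\]
By \eqref{eq:h} and Lemma \ref{lem:path}, $|Z(t)p|\le C|p|_G$ for every $t$. This proves the last claim, and it shows that $|Ze_i|\le C$ on $[0,T]$.

We have $-\dot Z=K^\top GK+\Gamma-ZK-K^\top Z$ and $Z(T)=0$. Integrating the derivative of $x^\top Zx$ gives
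\[
\int\big(|Kx|_G^2+x^\top\Gamma x\big)=x(t)^\top Z(t)x(t)+2\int\xi\,x^\top Ze_i\le C|x(t)|_G^2+C\|\xi\|_2\|x\|_2 .
\]
Young's inequality and $|\dot x|_G\le|Kx|_G+C|\xi|$ give the first claim. By \eqref{eq:square}, \eqref{eq:path} and the first claim,
\[
g_i\|\xi\|_2^2=\cJ_i(x,x)-x(t)^\top\Pi^i(t)x(t)\le C[x_i]^2+C[x_i]\big(|x(t)|_G+\|\xi\|_2\big)+C|x(t)|^2 .
\]
Young's inequality bounds $\|\xi\|_2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
\emph{Existence.} Insert quadratic polynomials into \eqref{eq:hjb}--\eqref{eq:foc}. The coefficients of $s_js_l$ give \eqref{eq:ric}, which is solved by Lemma \ref{lem:mono}. Next match the coefficients of $qs_j$, $q^2$, $s_j$, $q$ and $1$, in this order. Each group solves a linear ODE system whose continuous coefficients are determined by the earlier groups. Hence there is exactly one quadratic solution.

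Let operator $i$ use an admissible control $\alpha^i$ while the others keep their affine maps. The state then has a square-integrable supremum, and It\^o's formula gives
\[
J^i=V^i(0,Q_0,S_0)+(c^i_1+c^i_2)\,\E\int_0^T\big(\alpha^i_t-\hat\alpha^i(t,Q_t,S_t)\big)^2dt .
\]
So $\hat\alpha$ is a Nash equilibrium.

\emph{Bounds on $\Pi^i$ and $K$.} The bound on $\Pi^i$ is part of \eqref{eq:path}. Let $s=s^p$ and $\chi(r)=e^{-(r-t)}$. Let $x^i$ be the $i$-path from $e_i$ with $x^i_i=\chi$. By Lemma \ref{lem:dev}, $\|\lambda_i(x^i)\|_2\le C$. By \eqref{eq:square},
\[
(L(t)p)_i=\cJ_i(x^i,s)=\Big(G\int\dot\chi\,\dot s\Big)_i+\varepsilon_i,\qquad
|\varepsilon_i|\le C\Big(\|\dot s_i\|_2+\int\chi|s_i|+|s_i(T)|\Big).
\]
By Minkowski's inequality and \eqref{eq:path}, the vector $\varepsilon$ satisfies $|\varepsilon|\le C|p|$. Therefore
\[
|K(t)p|_G\le\int\chi\,|\dot s|_G+|\varepsilon|\le\sup|\dot h^p|_G+\|m^p\|_\cE+|\varepsilon|\le C|p| .
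\]

\emph{Bound on $\Phi$.} By \eqref{eq:path}, $\|\Phi(r,r')\|\le C$ whenever $r'\le r$. Also $\|G\|\le C\|W\|$, because $\|W\|\ge1$. With Lemma \ref{lem:dev}, this gives
\[
(r-t)|s(r)|^2\le C\int_t^r|s|^2\le C_0\sqrt{\|W\|}\,|p|^2
\]
for a constant $C_0=C_0(\Lambda)$. So the flow over any interval of length $4C_0\sqrt{\|W\|}$ has norm at most $1/2$. Iterating gives the last estimate in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
For any fleet, $W=EW_0E^\top$, where $E$ is the operator--node incidence matrix. So $W_0\succeq0$ implies $W\succeq0$, and Assumption \ref{ass} holds. Suppose instead that $W_0$ has an eigenvalue $-\omega<0$. Place $n>1/\omega$ operators at every node. Then $-n\omega$ is an eigenvalue of $W$. Take $\Gamma=F=I$ and $D=dI$, and let $d\downarrow n\omega>1$. The cost ratios stay in a compact subset of $(0,\infty)$, while $\|K(T)\|=\|(W+dI)^{-1}\|\to\infty$.
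\end{proof}

\subsection{Proofs for Section \ref{sec:closed}}

From now on $W\succeq0$.

\begin{proof}[Proof of Proposition \ref{prop:H}]
The vector $u^i$ minimizes $(e_i-y)^\top W(e_i-y)+y^\top Dy$ over $y\in\bbR^N$, and the minimum is at least $|u^i|^2$. Test with the average $y$ of the $n$ vectors $e_j$. We have $(e_i-e_j)^\top W(e_i-e_j)=2(1-w_{ij})$, so by convexity the first term is at most $2\eta$. The second is at most $(1+2\Lambda)/n$.
\end{proof}

\begin{lemma}\label{lem:drift}
On $[0,T]$, $\|\dot L-LK\|\le C$.
\end{lemma}

\begin{proof}
Evaluate all matrices at time $t$. The $i$-th row of \eqref{eq:ric} gives
\[
\big((\dot L-LK)p\big)_i=-\gamma_ip_i+(Ke_i)^\top(\Pi^i-R^iK)p .
\]
Since $e_i^\top(\Pi^i-R^iK)=0$, we may replace $Ke_i$ by $y^0=Ke_i-K_{ii}e_i$. This vector has $y^0_i=0$, and $|y^0|_G\le C$ by \eqref{eq:main}. Hence
\[
|(y^0)^\top R^iKp|=|(Gy^0)_i\,(Kp)_i|\le C|(Kp)_i| .
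\]
Let $y$ be the $i$-path from $y^0$ with $y_i\equiv0$. By \eqref{eq:square} and Lemma \ref{lem:dev},
\[
|(y^0)^\top\Pi^ip|=|\cJ_i(y,s^p)|=\Big|\int\dot s^p_i\,\lambda_i(y)\Big|\le C\|\dot s^p_i\|_2 .
\]
Square these bounds, sum over $i$, and use \eqref{eq:main} and \eqref{eq:path}.
\end{proof}

Now fix $i$. Drop the index from $d_i,g_i,\gamma_i,f_i,k_i,\psi_i,u^i$, and put $\epsilon=|u|=\sqrt{H_i}$. Since $u=e_i-dG^{-1}e_i$, we have $|u|_G\le C$. The explicit formulas give
\[
0\le k\le C,\qquad 0<\psi(t,r)\le Ce^{-(r-t)/C}\quad(t\le r).
\]
For an $i$-path $x$ with deviation $\xi$, define
\[
\phi^x=(WKx)_i=u^\top Lx,\qquad \delta^x=(Kx)_i-kx_i .
\]
Also put $\beta=u^\top Le_i$. The normalized price at node $i$ along $x$ is
\begin{equation}\label{eq:price}
(W\dot x)_i=\xi-\phi^x=\dot x_i+kx_i+\delta^x-\phi^x .
\end{equation}
The next lemma shows that $\phi^x$ varies slowly when $H_i$ is small.

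\begin{lemma}\label{lem:phi}
On $[0,T]$, $|\beta|\le C\epsilon$. Every $i$-path satisfies
\[
|\dot\phi^x|\le C\epsilon\big(|x|+|\xi|\big),\qquad |\phi^x(T)|\le C\epsilon|x(T)| .
\]
\end{lemma}

\begin{proof}
We have $\dot\phi^x=u^\top(\dot L-LK)x+\beta\xi$ and $\phi^x(T)=u^\top Fx(T)$. By Lemma \ref{lem:drift}, the bounds on $\phi^x$ hold when $\xi=0$. They hold in general once $\beta$ is bounded.

Evaluate the matrices at time $t$. Define a symmetric matrix $\Omega$ by
\[
p^\top\Omega p=\int\big((d-1)(\dot s^p_i)^2+\gamma(s^p_i)^2\big)+fs^p_i(T)^2 ,
\]
and let $U=\Pi-\Omega+Y$. By \eqref{eq:path}, $0\preceq\Omega\preceq CI$. By \eqref{eq:total} and $W\succeq0$, we have $\Pi\succeq\Omega$. So \eqref{eq:decomp} gives
\begin{equation}\label{eq:U}
L+L^\top=U+\Omega+\diag(L_{jj}),\qquad 0\preceq U\preceq L+L^\top .
\end{equation}
In particular, $u^\top Uu\le2u^\top GKu\le2|u|_G|Ku|_G\le C\epsilon$.

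Let $s=s^{e_i}$. Then $\phi^s(t)=\beta$, and $\|s\|_\cE\le C$ by Lemma \ref{lem:dev}. By \eqref{eq:U}, \eqref{eq:square} and \eqref{eq:price},
\begin{align*}
U_{ii}=\cJ_i(s,s)-\Omega_{ii}&=2\int\dot s_i(W\dot s)_i=-2\int\dot s_i\phi^s\\
&=2\beta-2s_i(T)\phi^s(T)+2\int s_i\dot\phi^s=2\beta+\cO(\epsilon).
\end{align*}
On the other hand, $|e_i^\top Lu|=|e_i^\top\Pi^iu|\le C\epsilon$ and $0\le L_{ii}\le C$. So \eqref{eq:U} gives $\beta=u^\top Ue_i+\cO(\epsilon)$. The Cauchy--Schwarz inequality for $U$ now yields
\[
|\beta|\le C\epsilon+C\sqrt{\epsilon\,(|\beta|+\epsilon)} .
\]
Hence $|\beta|\le C\epsilon$.
\end{proof}

For an $i$-path $z$ with $z(t)=0$ and deviation $\xi$, Lemmas \ref{lem:dev} and \ref{lem:phi} give
\begin{equation}\label{eq:phiz}
\phi^z(t)=0,\qquad \|\dot\phi^z\|_2+|\phi^z(T)|\le C\epsilon\|\xi\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
We must show that $|(K(t)p)_i-k(t)p_i|\le C\epsilon|p|$ for all $p$. Since $K$ and $k$ are bounded, we may assume that $\epsilon\le\epsilon_0$, where $\epsilon_0=\epsilon_0(\Lambda)>0$ is chosen in Step 2.

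\medskip\noindent\textbf{Step 1: An identity.}
For $i$-paths $x,y$ with deviations $\xi,\eta$, set
\[
X=x^\top\Pi^iy-x_i\phi^y-y_i\phi^x-dk\,x_iy_i .
\]
By \eqref{eq:price}, $\dot x^\top R^i\dot y=\dot x_i(\eta-\phi^y)+\dot y_i(\xi-\phi^x)+(d-1)\dot x_i\dot y_i$. Insert this into \eqref{eq:diff}, together with $\xi=\dot x_i+(Kx)_i$ and $\eta=\dot y_i+(Ky)_i$. The terms $\dot x_i\dot y_i$ cancel because $g=d+1$, and we get
\[
\frac d{dr}\,x^\top\Pi^iy=g(Kx)_i(Ky)_i+d\dot x_i(Ky)_i+d\dot y_i(Kx)_i+\dot x_i\phi^y+\dot y_i\phi^x-\gamma x_iy_i .
\]
Now use \eqref{eq:kode} and $(Kx)_i(Ky)_i-k^2x_iy_i=\delta^x(Ky)_i+kx_i\delta^y$. This gives
\begin{equation}\label{eq:X}
\dot X=(d\dot x_i+gkx_i)\,\delta^y+\big(d\dot y_i+g(Ky)_i\big)\,\delta^x-x_i\dot\phi^y-y_i\dot\phi^x .
\end{equation}

\medskip\noindent\textbf{Step 2: Choice of paths.}
Let $x$ be the $i$-path from $e_i$ with $x_i=\psi(t,\cdot)$. Then $d\dot x_i+gkx_i=0$. By Lemma \ref{lem:dev},
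\begin{equation}\label{eq:xb}
\|x\|_2+\sup|x|+\|\xi\|_2\le C .
\end{equation}
Let $y$ solve $\dot y=-(I+d^{-1}e_ie_i^\top)Ky$ with $y(t)=p$. This is an $i$-path with $d\dot y_i+g(Ky)_i=0$ and deviation $\eta=\dot y_i/g$.

Write $y=s+z$, where $s=s^p$ and $z$ is the $i$-path from $0$ with deviation $\eta$. Then $(W\dot y)_i=(W\dot s)_i+\eta-\phi^z$. Since $2\dot y_i\eta-g\eta^2=\dot y_i^2/g$, the identity \eqref{eq:square} for $\cJ_i(y,y)$ becomes
\[
\int\Big(\big(d-1+\tfrac1g\big)\dot y_i^2+\gamma y_i^2\Big)+fy_i(T)^2
=p^\top\Pi^i(t)p-2\int\dot y_i(W\dot s)_i+2\int\dot y_i\phi^z .
\]
Bound the first two terms on the right by \eqref{eq:path}, using $(W\dot s)_i=(G\dot s)_i-d\dot s_i$. Integrate the third by parts and apply \eqref{eq:phiz}. We obtain
\[
[y_i]^2\le C|p|^2+C[y_i]\,|p|+C\epsilon[y_i]^2 .
\]
Choose $\epsilon_0$ so that the last coefficient is at most $1/2$. Then $[y_i]\le C|p|$. With Lemmas \ref{lem:path} and \ref{lem:dev}, this gives
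\begin{equation}\label{eq:yb}
[y_i]+\|\eta\|_2+\sup|y|\le C|p| .
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion.}
For these paths, \eqref{eq:X} reduces to $\dot X=-x_i\dot\phi^y-y_i\dot\phi^x$. The terminal conditions give $X(T)=-(x_i\phi^y+y_i\phi^x)(T)$. By Lemma \ref{lem:phi}, \eqref{eq:xb} and \eqref{eq:yb},
\[
|X(t)|\le C\epsilon\Big(|x(T)|\,|y(T)|+\int\psi(t,\cdot)\big(|y|+|\eta|\big)+\int|y_i|\big(|x|+|\xi|\big)\Big)\le C\epsilon|p| .
\]
At time $t$ we have $(Lp)_i-(WKp)_i=d(Kp)_i$, and so
\[
X(t)=d\big((K(t)p)_i-k(t)p_i\big)-\beta(t)p_i .
\]
Since $|\beta|\le C\epsilon$, this proves \eqref{eq:gain}.

For the lower bound, $K(T)=G^{-1}F$ gives $K(T)^\top e_i-k(T)e_i=-Fu/d$. Its norm is at least $\epsilon/C$ when $F\succeq2\Lambda^{-1}I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
Take the initial time to be $0$. Let $\cV$ be the Hilbert space of adapted, absolutely continuous scalar processes $v$ with $v_0=0$ and $\E[v]^2:=\E\int(\dot v^2+v^2)<\infty$. For an admissible profile $\alpha$ and $v\in\cV$, set
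\[
\ell_i(\alpha;v)=\E\Big[\int\Big((\pi^i+d\alpha^i)\dot v+\big(k\alpha^i+\gamma(S^i-\zeta^i)\big)v\Big)+f\big(S^i_T-\zeta^i(T)\big)v_T\Big].
\]
Here and below, $d=d_i$ is the cost parameter.

\medskip\noindent\textbf{Step 1: Weak form of the rule.}
Given an admissible process $\vartheta$, let $v_r=\int_0^r\psi(t,r)\vartheta_t\,dt$, so that $\dot v=\vartheta-(gk/d)v$. The map $\vartheta\mapsto v$ is a bijection onto $\cV$. Young's convolution inequality gives $[v]\le C\|\vartheta\|_2$ pathwise. By \eqref{eq:kode}, the time derivative of $dkv$ is $dk\vartheta-\gamma v$. It\^o's product rule therefore gives
\[
\E\big[fS^i_Tv_T\big]=\E\int\big(S^i(dk\vartheta-\gamma v)+dkv(\alpha^i+\mu^i)\big).
\]
Substitute this into $\ell_i$. The terms $S^iv$ cancel, and the terms $\alpha^iv$ cancel because $g=d+1$. What remains is
\[
\ell_i(\alpha;v)=\E\int\vartheta\,(\pi^i+d\alpha^i+dkS^i)-\E\Big[\int v\Big(\frac{gk}d\pi^i+\gamma\zeta^i-dk\mu^i\Big)+f\zeta^i(T)v_T\Big].
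\]
By Fubini's theorem and conditioning,
\begin{equation}\label{eq:weak}
\ell_i(\alpha;v)=d\;\E\int\vartheta\,\big(\alpha^i-\cD^i(\alpha)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of (i).}
For $v\in\cV$, let $z$ be the $i$-path from $0$ with $z_i=v$, constructed pathwise. It is adapted. Let operator $i$ add $\tau\dot v$ to her equilibrium control, where $\tau\in\bbR$, while the others keep their maps. The SOC vector then changes by $\tau z$, and the control profile by $\tau\dot z$. Her cost is minimal at $\tau=0$, so
\[
\E\Big[\int\Big(\hat\pi^i\dot v+\hat\alpha^i(W\dot z)_i+(d-1)\hat\alpha^i\dot v+\gamma(\hat S^i-\zeta^i)v\Big)+f\big(\hat S^i_T-\zeta^i(T)\big)v_T\Big]=0 .
\]
By \eqref{eq:price} and integration by parts against $A^i$,
\[
\ell_i(\hat\alpha;v)=\E\int\hat\alpha^i(\phi^z-\delta^z)=\E\Big[A^i_T\phi^z(T)-\int A^i\dot\phi^z-\int\hat\alpha^i\delta^z\Big].
\]
Theorem \ref{thm:gain} gives $|\delta^z|\le C\epsilon|z|$. Together with \eqref{eq:phiz} and Lemma \ref{lem:dev}, this yields
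\begin{equation}\label{eq:res}
|\ell_i(\hat\alpha;v)|\le C\sqrt{H_i}\;\cN_i\,\big(\E[v]^2\big)^{1/2}.
\end{equation}
Taking $\vartheta=\hat\alpha^i-\cD^i(\hat\alpha)$ in \eqref{eq:weak} proves (i).

\medskip\noindent\textbf{Step 3: Proof of (ii).}
Every admissible profile can be written as $\tilde\alpha=\hat\alpha+\dot y$ with $y\in\cV^N$, and then $\tilde S=\hat S+y$. By \eqref{eq:weak}, the equations $\tilde\alpha^i=\cD^i(\tilde\alpha)$ are equivalent to
\begin{equation}\label{eq:LM}
\mathcal B(y,v)=-\sum_i\ell_i(\hat\alpha;v_i)\qquad\text{for all }v\in\cV^N,
\end{equation}
where $\mathcal B(y,v)=\E\big[\cE(y,v)+\sum_i\int k_i\dot y_iv_i+y_T^\top Fv_T\big]$. Integrating the derivative of $d_ik_iy_i^2$ and using \eqref{eq:kode} gives
\[
\int\big(g_i\dot y_i^2+2k_i\dot y_iy_i+\gamma_iy_i^2\big)+f_iy_i(T)^2=g_i\int(\dot y_i+k_iy_i)^2\ge0 .
\]
Subtracting the sum of these expressions from $2\mathcal B(y,y)$, we find
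\[
2\mathcal B(y,y)\ge\E\int(\dot y^\top R\dot y+y^\top\Gamma y)\ge\E\|y\|_\cE^2/C .
\]
The form $\mathcal B$ is also bounded. By the Lax--Milgram theorem, \eqref{eq:LM} has exactly one solution. Taking $v=y$ and using \eqref{eq:res} gives $\E\|y\|_\cE^2\le C\sum_iH_i\cN_i^2$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:homo}]
By uniqueness, $K$ is invariant under permutations of the operators. Hence $K\mathbf 1=\beta\mathbf 1$, where $\beta=(WK)_{ii}$ as above. Applying \eqref{eq:main} to $\mathbf 1$ gives $\beta^2N(N+d)\le CN$, so $|\beta|\le C/\sqrt N$. The first claim follows from $\Phi(r,t)\mathbf 1=\exp(-\int_t^r\beta)\mathbf 1$.

Let $\omega=\sqrt{\gamma/(N+d)}$, $s=s^{\mathbf 1}$ and $h=h^{\mathbf 1}$. By \eqref{eq:decomp}, \eqref{eq:total} and \eqref{eq:orth},
\[
2N(N+d)\beta(t)\ge\mathbf 1^\top\Pi(t)\mathbf 1\ge\frac{\|s\|_\cE^2}C\ge\frac{\|h\|_\cE^2}C=\frac{N(N+d)\,\omega\tanh(\omega(T-t))}C .
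\]
Also $k(t)\ge\bar k_i\tanh(\nu_i(T-t))$. Thus $\beta(t)k(t)\ge1/(C\sqrt N)$ for $t\le T-\sqrt N$.

The $(i,i)$ entry of \eqref{eq:ric} reads
\[
-\dot L_{ii}=\gamma-gK_{ii}^2-2\sum_{j\ne i}L_{ij}K_{ji} .
\]
For $j\ne i$ we have $K_{ij}=K_{ji}=(\beta-K_{ii})/(N-1)$ and $L_{ij}=\beta+dK_{ij}$. By Theorem \ref{thm:gain} and Proposition \ref{prop:H}, $K_{ii}=k+\cO(N^{-1/2})$. Combining these facts with \eqref{eq:kode} gives
\[
g(K_{ii}^2-k^2)=\dot L_{ii}-d\dot k+2\beta k+\cO(1/N).
\]
Average this equation over $[0,T-\sqrt N]$. Since $L_{ii}$ and $k$ are bounded, the derivative terms contribute $\cO(1/N)$ once $T\ge N+\sqrt N$. For $N\ge C$, the average of the left side is therefore at least $1/(C\sqrt N)$. As $|K_{ii}+k|\le C$, the second claim follows.
\end{proof}

\end{document}
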